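# Slow switching and a parity effect in populations of globally pulse-coupled oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lücken and Yanchuk observed an apparently periodic restructuring of two clusters in a population of $N$ pulse-coupled oscillators with an almost symmetric phase response curve $Z_\beta$. We study their model for $\beta=\frac12+\lambda\varkappa/N$. The coupling strength $\varkappa$ is fixed, $\lambda$ is fixed in an explicit interval, and $N$ is sufficiently large. For even $N$ and $\varkappa\le3$, we prove that there is an asymptotically stable heteroclinic cycle along which the two clusters dissolve and re-form in turn. The waiting times grow geometrically, with ratio $1+O(1/N)$. For odd $N$ and $\varkappa\le3/4$, no stationary two-cluster state exists. There is instead an attractor on which a single oscillator shuttles between two intact clusters at nearly constant intervals.

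## 1 Introduction

Populations of identical oscillators often split into synchronized groups, called clusters. In models of neurons, the phase response curve (PRC) of a single cell determines which groupings are stable. The curve $1-\cos\varphi$ is of particular importance, since it describes type I neurons near the onset of spiking [5].

Lücken and Yanchuk [1, 2] placed this curve at the centre $\beta=\frac12$ of a family $Z_\beta$ of unimodal PRCs. In their simulations the population approaches one cluster for $\beta<\frac12$ and two clusters for $\beta>\frac12$. In between they found an intermediate state, in a parameter interval whose observed length is of order $1/N$. In this state the leading cluster repeatedly dissolves and reassembles behind the other one. Both papers describe the motion as periodic.

We ask whether this restructuring is really periodic. For large populations, the answer involves the parity of $N$. For even $N$ and $\varkappa\le3$, we find an attractor with this pattern of restructuring and determine its parameter window to leading order. It is a heteroclinic cycle, so the motion slows down forever. Each waiting time exceeds the previous one by a fraction of order $1/N$ only, which makes the motion look periodic. For odd $N$ and $\varkappa\le3/4$, the same window contains a different attractor, which does not slow down.

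### 1.1 Pulse-coupled oscillators and switching between clusters

Synchronization of pulse-coupled oscillators was analysed by Mirollo and Strogatz [3], and for general PRCs by Goel and Ermentrout [4]. The reduced map for two clusters and their linear stability conditions are given in [1, 2].

Slow switching between two-cluster states was discovered by Hansel, Mato and Meunier [6] in smoothly coupled phase oscillators. It was studied further by Kori and Kuramoto [7], and by Kori [8] for delayed pulses. In these works, the connections between the cluster states are supported by simulations and by arguments from symmetry and local stability. More detailed analyses exist for small networks [9, 10].

Once the connections are known, the stability of the cycle follows by a classical argument; see [11]. The difficulty is that the unstable manifolds have dimension $N/2-1$, and every way in which a cluster can break up has to be followed. We know of no earlier proof of this for large globally coupled populations. Ours rests on rearranging pulses in time, in the spirit of Lyapunov's inequality for Hill's equation, and requires no averaging. We also use the known fact that sinusoidal coupling acts by Möbius transformations [12, 13].

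Configurations of two equal clusters and one solitary oscillator, including oscillating ones, are known in Kuramoto networks with inertia as cyclops states [14]. The oscillation found here is governed by an entry–exit relation, as in slow–fast systems [15].

### 1.2 System description

The phases $\varphi_1,\dots,\varphi_N\in[0,2\pi]$ grow with unit speed. An oscillator that reaches $2\pi$ fires and is reset to $0$. Every other phase $\varphi$ is then replaced by

$$\mu(\varphi)=\varphi+hZ_\beta(\varphi),\qquad h=\frac{\varkappa}{N},$$

where

$$Z_\beta(\varphi)=1-\cos\Big(\varphi+\big(\beta-\tfrac12\big)\frac{\varphi(2\pi-\varphi)}{\pi}\Big)$$

is the PRC of [1]. Simultaneous spikes act one after another, so a burst of $k$ oscillators acts by $\mu^k$. Throughout, we put

$$\beta=\tfrac12+\lambda h,\qquad \sigma=\varkappa/4 .$$

The numbers $\varkappa>0$ and $\lambda$ are fixed and $N$ is large. The positive constants $c,C$ and the $O$-terms do not depend on $N$, except where we say that $N$ is fixed.

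The map $\mu$ is a $C^1$ diffeomorphism of the circle with $\mu(0)=0$, $\mu'(0)=1$ and $\mu(\varphi)\ge\varphi$. Hence the cyclic order of the oscillators is preserved. A *round* is a time interval in which every oscillator fires once. It defines a return map $K$, which is smooth on the closed simplex of gaps between consecutive oscillators. A bar denotes the value of a quantity after one round.

*Stationary states* are fixed points of $K$. A two-cluster state is *balanced* if its clusters have equal size. Stability refers to arbitrary perturbations of all phases. We identify states that differ by a relabelling within a cluster, so it suffices to work in one simplex.

### 1.3 Main results

Define the odd functions

$$g_1(y)=\frac{y}{1+y^2},\qquad g_2(y)=\frac y\pi\big(\pi^2-4\arctan^2y\big),\qquad D_i(z)=\int_{z-\sigma}^{z+\sigma}g_i(y)\,dy,$$

and put $g=g_1-\lambda g_2$ and $D=D_1-\lambda D_2$. The upper edge of the window is

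$$\lambda_c=\frac{g_1(\sigma)}{g_2(\sigma)}=\frac{\pi}{(1+\sigma^2)(\pi^2-4\arctan^2\sigma)} .$$

For $\varkappa\le3$ and $0<\lambda<\lambda_c$, the function $D$ has exactly one positive zero $z_*$ (Lemma 2).

**Theorem 1.** *Fix $0<\varkappa\le3$ and $\lambda\notin\{0,\lambda_c\}$, and let $N=2n$ be sufficiently large.*

*(a) The balanced antiphase state is asymptotically stable for $\lambda>\lambda_c$ and unstable for $\lambda<\lambda_c$. If $\lambda\notin[0,\lambda_c]$, it is the only balanced stationary two-cluster state.*

*(b) If $0<\lambda<\lambda_c$, there are exactly two further such states, $P_-$ and $P_+$. They are saddles with unstable manifolds of dimension $n-1$. Every nonstationary orbit in the unstable manifold of either one converges to the other. The union $\Gamma$ of the two manifolds is compact and asymptotically stable.*

*(c) In case (b), consider an orbit that starts near $\Gamma$ and in which neither group is an exact cluster. Its $k$-th stay near a saddle lasts $T\gamma^k$ rounds, up to an error bounded in $k$. Here $T>0$ depends on the orbit, and*

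$$\gamma=1+\frac{\varkappa}{N}\,\frac{|D'(z_*)|}{D_1(z_*)}+O(N^{-2})>1 .$$

**Theorem 2.** *Fix $0<\varkappa\le3/4$ and $0<\lambda<\lambda_c$, and let $N=2n+1$ be sufficiently large. Then there is no stationary two-cluster state. For a nonempty open set of initial conditions, two groups of $n$ oscillators converge exponentially to exact clusters, and the remaining oscillator passes back and forth between them forever. After a transient, successive transfers are $\Theta N/\varkappa+O(1)$ rounds apart, where*

$$\Theta=\int_{-s_*}^{s_*}\frac{dz}{1+2D(z)}$$

*and $s_*$ is the unique positive solution of $\int_0^{s_*}\frac{D_1D}{1-4D^2}\,dz=0$.*

For the value $\varkappa=0.5$ used in [1], the window is $0<\beta-\frac12<0.158/N$ to leading order. As an illustration, take $\beta=0.5001$ as in [1], and $N=500$. Then $\lambda=0.1$, $z_*\approx2.6$, and the leading term gives $\gamma\approx1.0004$. The waiting time would thus double only after about two thousand switches.

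## 2 Pulses as perturbed translations

### 2.1 A burst of pulses

We use the coordinate $y=-\cot(\varphi/2)$. It satisfies $d\varphi/dy=1-\cos\varphi=2/(1+y^2)$, and the reflection $\varphi\mapsto2\pi-\varphi$ becomes $y\mapsto-y$. One pulse increases $y$ by

$$\frac{\sin(hZ_\beta(\varphi)/2)}{\sin(\varphi/2)\,\sin(\mu(\varphi)/2)}=h+h^2g(y)+O(h^3). \tag{1}$$

The left side is analytic in $(\varphi,h)$ near $[0,2\pi]\times\{0\}$, because $Z_\beta$ has double zeros at both ends. The expansion may therefore be differentiated in $\varphi$. In particular, $g'(y)=O(1/(1+y^2))$.

The term $g_1$ comes from the finite size of a pulse, and the term $\lambda g_2$ from the asymmetry of the PRC. They compete when $\beta-\frac12$ is of order $1/N$.

Let $y_k$ be the image of $y$ under $k\le N$ simultaneous pulses. Summing (1) and its derivative gives

$$y_k=y+kh+h\int_y^{y+kh}g+O(h^2), \tag{2}$$

$$\log(\mu^k)'(\varphi)=\log\frac{1+y^2}{1+y_k^2}+h\big(g(y_k)-g(y)\big)+O\Big(h^2\,\frac{y_k-y}{1+y^2}\Big). \tag{3}$$

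Formula (2) holds uniformly in $y$, together with its first derivative.

### 2.2 One round

Suppose that a group $B$ is an exact cluster. We observe the system just after its bursts and use the coordinate $z=y-\sigma$.

During a round, all phases are moved by the same circle map $F$, with $F(0)=0$. This map is a composition of rotations and $N$ copies of $\mu$. It also moves any *test oscillator*, which receives pulses but emits none. Since $\mu'=1+O(h)$, all partial compositions have derivatives between $1/C$ and $C$.

**Lemma 1.** *In the coordinate $z$, the map $F$ has the form $f(z)=\alpha z+\alpha_0+p(z)$, where $\alpha=1/F'(0)$, $|\alpha_0|\le C$, and*

$$|p|\le Ch,\qquad |p'|\le\frac{Ch}{1+|z|},\qquad |p''|\le Ch .$$

*The last bound holds away from finitely many points, and $p'$ is continuous.*

*Proof.* The translation $y\mapsto y+h$ is a Möbius map $\mu_0$ of the circle, $O(h)$-close to the identity in $C^3$. By (1), $\mu-\mu_0=O(h^2)$ in $C^2[0,2\pi]$.

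Replace each $\mu$ in $F$ by $\mu_0$ and keep the rotations. The intermediate phases change by $O(h)$. By the chain rule, $\log F'$ and $F''/F'$ are sums of $N$ terms, and each term changes by $O(h^2)$. Thus $F$ is $O(h)$-close, with two derivatives, to a Möbius map $M$.

After changing $M$ by $O(h)$, we may assume $M(0)=0$ and $M'(0)=F'(0)$. Then $M$ is affine in $z$, with slope $\alpha$. Moreover $M^{-1}\circ F=\mathrm{id}+e$, where $e''=O(h)$ and $e=e'=0$ at $0$ and $2\pi$. Passing to the coordinate $z$ gives the bounds. ∎

## 3 Two-cluster states

### 3.1 The reduced map

Let $A$ and $B$ be clusters of sizes $n_A$ and $n_B$, with $n_A+n_B=N$. As in [1, 2], the phase of $A$ evolves by

$$\varphi\mapsto\mu^{n_B}\big(2\pi-\mu^{n_A}(2\pi-\varphi)\big). \tag{4}$$

By (2), this map increases $z$ by $h(n_B-n_A)+O(h)$. If $n_B-n_A$ is bounded, we obtain more precisely

$$Y(z)=z+h\big(n_B-n_A+2D(z)\big)+O(h^2), \tag{5}$$

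uniformly in $C^1(\mathbb R)$.

Since $\mu'(0)=1$, the pulses of a cluster do not change its own infinitesimal gaps. All gaps inside $B$ are therefore multiplied by the same factor $\Lambda_B$, the derivative of $\mu^{n_A}$ in (4). Likewise, the gaps inside $A$ are multiplied by the derivative $\Lambda_A$ of $\mu^{n_B}$. For bounded $n_B-n_A$, (3) gives

$$\log\Lambda_B=2D_1(z)+O(h),\qquad \log\Lambda_A=-2D_1(z)+O(h). \tag{6}$$

The derivative of (4) is exactly $\Lambda_A\Lambda_B$.

### 3.2 Zeros of the drift

**Lemma 2.** *Let $\varkappa\le3$. On $(0,\infty)$, the ratio $R=D_2/D_1$ has positive derivative and increases from $1/\lambda_c$ to $\infty$.*

*Proof.* With $u=\arctan y$, we have $\rho:=g_2/g_1=(\pi^2-4u^2)/(\pi\cos^2u)$. The partial fraction expansion of the tangent gives $\tan u>8u/(\pi^2-4u^2)$. Hence $\rho$ increases strictly for $y>0$, starting from $\rho(0)=\pi$.

For $z\ge\sigma$, the number $R$ is a weighted mean of $\rho$ over $[z-\sigma,z+\sigma]$. Therefore

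$$D_1R'=g_1(z+\sigma)\big(\rho(z+\sigma)-R\big)+g_1(z-\sigma)\big(R-\rho(z-\sigma)\big)>0 .$$

For $0<z<\sigma$, we have $D_i'=g_i(\sigma+z)+g_i(\sigma-z)$, so $D_2'\ge\pi D_1'>0$. Put $q(y)=1/(1+y^2)$ and $q_\pm=q(\sigma\pm z)$. For $y\ge0$,

$$g_1'=2q^2-q,\qquad -\pi g_2''=(16u+8y)q^2\le-12q',\qquad q\ge1-y/2 .$$

Since $\sigma\le3/4$, it follows that

$$-D_1''=(q_--q_+)(2q_-+2q_+-1)\ge\tfrac32(q_--q_+),\qquad -D_2''\le\tfrac{12}{\pi}(q_--q_+).$$

As $12/\pi^2<3/2$, the ratio $D_2'/D_1'$ is strictly increasing. It therefore exceeds $R$, which means $R'>0$.

Finally, $R(0^+)=\rho(\sigma)=1/\lambda_c$, while $D_1\to0$ and $D_2\to8\sigma$ as $z\to\infty$. ∎

### 3.3 Stability of balanced states

Let $n_A=n_B=n$. In the antiphase state the bursts are a time $\tau$ apart, where

$$\mu^n(\tau)=2\pi-\tau .$$

By (2), $\sigma_N:=\cot(\tau/2)=\sigma+O(h^2)$. For even $N$ we use $z=y-\sigma_N$ from now on. The estimates above are unchanged, and the antiphase state is exactly $z=0$.

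At this state,

$$\Lambda_A^2=\Lambda_B^2=Y'(0)=1+4hg(\sigma)+O(h^2),$$

and $g(\sigma)$ has the sign of $\lambda_c-\lambda$. For $\lambda\notin\{0,\lambda_c\}$, Lemma 2 shows that $D=D_1(1-\lambda R)$ has only simple zeros and has nonzero limits at infinity. By (5), the fixed points of $Y$ correspond to these zeros. This proves Theorem 1(a).

For $0<\lambda<\lambda_c$ there are two further fixed points, $z_\pm=\pm z_*+O(h)$. Under $Y$ they attract the respective half-lines. The corresponding states $P_\pm$ differ by the exchange of $A$ and $B$.

By (6), cluster $A$ has a multiplier $\Lambda_u>1$ at $P_-$, and cluster $B$ has a multiplier $\Lambda_s<1$. At $P_+$ the roles are reversed. The remaining multiplier is $\Lambda_u\Lambda_s$, and

$$\log\Lambda_u=2D_1(z_*)+O(h),\qquad \log(\Lambda_u\Lambda_s)=2hD'(z_*)+O(h^2)<0. \tag{7}$$

## 4 Stable heteroclinic cycle for even $N$

Let $0<\lambda<\lambda_c$. Denote by $\Sigma$ the invariant set on which $B$ is an exact cluster of $n$ oscillators and no oscillator of $A$ coincides with it. Within $\Sigma$, the state $P_+$ is a sink and the antiphase state is a source. The unstable manifold of $P_-$ lies in $\Sigma$. At each of its points other than $P_-$, the group $A$ is not an exact cluster.

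Theorem 3 in the Appendix shows that all such points converge to $P_+$. The convergence is uniform on a compact fundamental domain of the unstable manifold. Exchanging $A$ and $B$ gives the opposite connection, so $\Gamma$ is compact. It remains to prove stability and the switching law. For this we fix $N$.

**Passage near a saddle.** Near $P_-$, let $w_A,w_B$ be the phase widths of the groups, and let $x$ be the deviation of the gap between them. With $d=w_A+w_B+|x|$, we have

$$\bar w_A=\Lambda_uw_A(1+O(d)),\qquad \bar w_B=\Lambda_sw_B(1+O(d)),$$

$$|\bar x|\le(\Lambda_u\Lambda_s+O(d))|x|+O(w_A+w_B).$$

Choose a box $U_-=\{w_A,w_B\le\delta,\ |x|\le C_1\delta\}$, with $C_1$ large and then $\delta$ small. An orbit can leave it only through $w_A>\delta$. During a stay in the box, the sum of the values of $d$ is bounded by geometric series.

An orbit entering with $w_A=e^{-L}$ therefore stays for $L/\log\Lambda_u+O(1)$ rounds. In that time $-\log w_B$ grows by $\gamma L+O(1)$, where

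$$\gamma=-\log\Lambda_s/\log\Lambda_u .$$

By (7), this is the number in Theorem 1(c). The same holds for a box $U_+$ around $P_+$.

**Passage between the saddles.** As $L\to\infty$, the exit point from $U_-$ approaches a compact part of $W^u(P_-)\setminus\{P_-\}$. Indeed, any limit of exit points has $w_A\ge\delta$ and has its entire past in $U_-$. By Theorem 3 and compactness, the orbit then follows $\Gamma$ and enters $U_+$ within a bounded number of rounds. The logarithms of both widths change by $O(1)$ on the way.

The successive entry values thus satisfy

$$L_{k+1}=\gamma L_k+O(1).$$

If the orbit starts close enough to $\Gamma$, then $L_0$ is large. The sequence then increases, and $L_k=L_\infty\gamma^k+O(1)$ with $L_\infty>0$. The orbit stays close to $\Gamma$ and converges to it. If one width is zero, the orbit instead ends at a saddle. This proves Theorem 1(b) and (c). ∎

## 5 Shuttling state for odd $N$

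We now prove Theorem 2. Since $|g_1|\le\frac12$, $|g_2|\le4$ and $\lambda_c<1/\pi$, and since $D_1$ and $D_2$ have the same sign,

$$\sup|2D|\le\max(\varkappa/2,\,4\varkappa/\pi)<1 .$$

For odd $N$ we have $|n_B-n_A|\ge1$. By (5) and the estimate preceding it, the map (4) has no fixed point in $(0,2\pi)$.

### 5.1 Motion of the solitary oscillator

Let $A$ and $B$ be exact clusters of size $n$. Let $A$ have coordinate $z$, in a bounded range, and let the remaining oscillator have coordinate $z+e^\xi$. Its phase is within $O(e^{-|\xi|})$ of $B$ if $\xi>0$, and of $A$ if $\xi<0$. A *transfer* is a change of sign of $\xi$.

Shifting one pulse in time by $\delta$ changes the later phases of the other oscillators, and their multipliers, by $O(h\delta)$. We can therefore compare with the state in which the solitary oscillator belongs to a cluster. From (5), (6) and Lemma 1,

$$\bar z=z+h\big(\operatorname{sgn}\xi+2D(z)\big)+O\big(h^2+he^{-|\xi|}\big),\qquad \bar\xi=\xi-2D_1(z)+O(h).$$

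With $\zeta=h\xi$, this is a perturbed Euler scheme with step $h$ for the system

$$\dot z=\operatorname{sgn}\zeta+2D(z),\qquad \dot\zeta=-2D_1(z). \tag{8}$$

System (8) is symmetric under $(z,\zeta)\mapsto(-z,-\zeta)$. The solution starting at $(-s,0)$, with $s>0$, next meets $\zeta=0$ at the point $z=\Pi(s)>0$ given by

$$\int_{-s}^{\Pi(s)}\frac{D_1}{1+2D}\,dz=0 .$$

This point exists because $D_1(z)\sim2\sigma/z$ at infinity.

The equation $\Pi(s)=s$ is equivalent to $\int_0^sD_1D/(1-4D^2)\,dz=0$. This integral increases up to $z_*$ and then decreases to $-\infty$. Hence there is a unique positive fixed point $s_*>z_*$, and

$$\theta:=\Pi'(s_*)=\frac{1+2D(s_*)}{1-2D(s_*)}\in(0,1).$$

So (8) has an attracting periodic orbit with half-period $\Theta$.

Near this orbit, $\xi$ passes through zero in steps bounded away from zero. The sum of $e^{-|\xi|}$ between two transfers is therefore $O(1)$, and the accumulated error of the scheme is $O(h)$. The values $s_k$ of $|z|$ at the transfers satisfy $s_{k+1}=\Pi(s_k)+O(h)$. Eventually $s_k=s_*+O(h)$, and the transfers are $\Theta/h+O(1)$ rounds apart.

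### 5.2 Stability of the two clusters

In one round, an infinitesimal width of $A$, measured in $z$, is multiplied by $f'(z)$. An infinitesimal phase width of $B$ is multiplied by $1/\alpha$. The product of these factors is $Y'(z)+O(h^2)$ when the solitary oscillator belongs to a cluster. In general, therefore,

$$\log\big(f'(z)/\alpha\big)=2hD'(z)+O\big(h^2+he^{-|\xi|}\big).$$

The number $Q=e^{\bar\xi-\xi}$ is a difference quotient of $f$. By Lemma 1, up to $O(he^{-|\xi|})$, it equals $\alpha$ for $\xi>0$ and $f'(z)$ for $\xi<0$. Thus, up to $O(h^2+he^{-|\xi|})$,

$$\log\frac{f'(z)}{Q}=2hD'(z)\,\mathbf 1_{\xi>0},\qquad \log\frac Q\alpha=2hD'(z)\,\mathbf 1_{\xi<0}.$$

After the transient, each of these expressions sums over a full oscillation to

$$\int_{-s_*}^{s_*}\frac{2D'}{1+2D}\,dz+O(h)=\log\theta+O(h)<0 .$$

The sum of $\log Q$ telescopes and remains bounded for fixed $N$. Hence both widths contract exponentially, uniformly over the orbits considered.

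Fix $N$, and take a small closed neighbourhood $U$ of the periodic orbit of (8). Some iterate of $K$ maps $U$ into its interior and at least halves both infinitesimal widths. By continuity, this iterate also maps a thin neighbourhood of $U$ in the full state space into itself and contracts both widths there. The estimates of Section 5.1 apply to these orbits once the widths are small enough. This proves Theorem 2. ∎

## 6 Conclusions

We have found two attractors in the window $0<\lambda<\lambda_c$. For large even $N$ and $\varkappa\le3$, two clusters can be exactly balanced. They settle at a distance at which the leading one is unstable, and they exchange roles at geometrically growing intervals. For large odd $N$ and $\varkappa\le3/4$, exact balance is impossible. The extra oscillator drives the cluster distance back and forth, and this motion keeps both clusters intact.

The bounds on $\varkappa$ are sufficient conditions and are not claimed to be optimal. The proofs give no explicit minimal population size, and they do not exclude other attractors in the same window.

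## 7 Appendix: Existence of the heteroclinic connections

**Theorem 3.** *Fix $0<\varkappa\le3$ and $0<\lambda<\lambda_c$, and let $N=2n$ be sufficiently large. Every orbit in $\Sigma$ for which $A$ is not an exact cluster converges to $P_+$.*

*Proof.* Each round starts at time $0$, just after the burst of $B$. Let $z_1,\dots,z_n$ be the coordinates of the oscillators of $A$, and put $w=z_{\max}-z_{\min}>0$. Call an oscillator *early* if $z_j\ge0$, that is, if its phase is at least $2\pi-\tau$. Otherwise call it *late*. In the closure of $\Sigma$ we also allow $z_j=\pm\infty$, for oscillators that coincide with $B$.

We first show that early oscillators remain early. We then show that all oscillators become early, and that this forces convergence.

**Slopes of a burst.** We claim that

$$(\mu^k)'\ge1\ \text{ on }[0,\tau]\qquad\text{for }1\le k\le n, \tag{9}$$

$$(\mu^k)'\le1\ \text{ on }[\mu^{n-k}(\tau),2\pi]\qquad\text{for }1\le k\le n-1. \tag{10}$$

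The first term in (3) is comparable to $-(y+y_k)(y_k-y)/(1+y^2)$. The other terms are $O(h(y_k-y)/(1+y^2))$. So $\log(\mu^k)'$ has the sign of $-(y+y_k)$ whenever $|y+y_k|\ge Ch$.

In (9) we have $y\le-\sigma_N$ and $y_k\le\sigma_N$. In (10) we have $y\ge-\sigma_N+h-O(h^2)$ and $y_k\ge\sigma_N$. In both cases it remains to consider $y=-\sigma+O(h)$ and $y_k=\sigma+O(h)$. There (3) reads

$$\log(\mu^k)'=-2g_1(\sigma)(y+y_k)+2hg(\sigma)+O(h^2).$$

For (9) this is at least $2hg(\sigma)+O(h^2)$, which is positive because $\lambda<\lambda_c$. For (10) it is at most $-2h\lambda g_2(\sigma)+O(h^2)$, which is negative because $\lambda>0$.

**Rearranging pulses.** These inequalities have two consequences.

(R1) An oscillator that starts at phase $0$ and receives $k\le n$ pulses by a time $t\le\tau$ has phase at most $\mu^k(t)$ at that time.

This follows by induction on the pulses. Indeed, (9) gives $\mu^l(t_1)+t_2-t_1\le\mu^l(t_2)$ for $t_1\le t_2\le\tau$.

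(R2) Let $\tau\le t\le2\pi$ and $1\le j\le n$. An oscillator with phase at most $\mu^j(t)$, which receives at most $n-j$ further pulses, needs time at least $2\pi-\mu^n(t)$ to fire.

To see this, we show by induction on $k\le n-1$ that the remaining time is at least $2\pi-\mu^k(\psi)$. Here at most $k$ pulses remain, and $\psi\in[\mu^{n-k}(\tau),2\pi]$ is any upper bound for the phase. The claim is clear if no pulse arrives. If the next pulse arrives after time $s$, put $\psi_1=\min(\psi+s,2\pi)$. The remaining time is then at least $s+2\pi-\mu^k(\psi_1)$. By (10), this is at least $2\pi-\mu^k(\psi)$.

**Three comparison inequalities.** Let $Y$ be the balanced map (5), and put $V=\sum_j\min(z_j^2,1)$. Then

$$\bar z_{\max}\ge Y(z_{\max})\qquad\text{if all oscillators are late}, \tag{11}$$

$$\bar z_{\min}\ge Y(z_{\min})\qquad\text{if all oscillators are early}, \tag{12}$$

$$f(0)\ge chV\qquad\text{if at least one oscillator is early}. \tag{13}$$

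If $z_{\max}\ge-1$, the term $ch\min(w^2,1)$ can be added to the right side of (11).

We use the following observation. Circle distances change by bounded factors during a round, and $Z_\beta(\varphi)\ge c\,\mathrm{dist}(\varphi,0)^2$. Hence the pulse of an oscillator at initial distance $d$ advances the receiver by at least $chd^2$.

For (11), let the foremost oscillator have phase $\varphi$. It fires at time $t=2\pi-\varphi\ge\tau$ and moves $B$ to $\mu(t)$. By (R2), its phase just before the next burst of $B$ is at least $2\pi-\mu^n(t)$ plus the jumps it has received. Comparison with (4) gives (11). The pulse of the hindmost oscillator gives the additional term.

For (12), let the hindmost oscillator have phase $\varphi$. It fires no later than time $2\pi-\varphi\le\tau$. By (R1), $B$ then has phase at most $\mu^n(2\pi-\varphi)$, and no pulses of $A$ remain. Comparison with (4) gives (12).

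For (13), place a test oscillator at $z=0$, behind all early oscillators. Let $J_1$ be the sum of its jumps before it reaches the threshold. Let $J_2$ be the sum of its later jumps before the burst of $B$. By the observation above, $J_1+J_2\ge chV$.

The test oscillator reaches the threshold at time $\tau-J_1$, after $j\ge1$ pulses. By (R1) and (9), $B$ then has phase at most $\mu^j(\tau)-J_1$. A second test oscillator, started at that moment at $\mu^j(\tau)$, needs time at least $\tau$ to reach the threshold, by (R2). When it arrives, $B$ is still at least $cJ_1$ behind. The remaining pulses shrink this distance by a bounded factor only.

The first test oscillator thus has phase at least $\tau+cJ_1+J_2$ when $B$ fires. Applying $\mu^n$ proves (13). The argument also applies in the closure of $\Sigma$.

By (13), early oscillators remain early. After discarding finitely many rounds, we may assume that the set of early oscillators is constant.

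**The orbit does not converge to the one-cluster state.** In this step $N$ is fixed. Put $a=2\beta^2$ and $b=2(1-\beta)^2$, so that $a>b$. Let $G(u)=au^2$ for $u\ge0$ and $G(u)=bu^2$ for $u\le0$.

Near the one-cluster state, let $u_j\ne0$ be the signed phase differences from $B$. Put $u=\max u_j$ and $d=\max|u_j|$. Then

$$\bar u-u=h\Big[nG(u)+\sum_j\big(G(u-u_j)-G(-u_j)\big)\Big]+O(|u|d^2).$$

The remainder contains the factor $|u|$ because the face $u=0$ is invariant.

If $u>0$, the bracket is at least $n(a-b)u^2+2au\sum_{u_j<0}|u_j|$. If $u<0$, it is at most $-n(a-b)u^2-2a|u|(d-|u|)$. In either case it dominates the remainder, and $|u|$ increases. So $d$ cannot tend to zero.

**The cluster $B$ cannot retain additional oscillators.** We show that the following situation is impossible.

(∗) At least one $|z_j|$ tends to infinity, and every $z_j$ either tends to $+\infty$ or stays negative.

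Assume (∗). By the previous step, the $\omega$-limit set contains a point other than the one-cluster state. Along the forward orbit of this point, $k\ge1$ oscillators of $A$ coincide with $B$. The others have finite coordinates $z\le0$ forever. Relabel the enlarged cluster so that $B$ consists of its first $n$ members to fire. This can only lower the observed coordinates of the others.

Let the foremost of the others have phase $\varphi$ and coordinate $z$. It fires at time $2\pi-\mu^k(\varphi)\le2\pi-\mu(\varphi)$. Put

$$t=\max\big\{\tau,\ \mu^{-1}(2\pi-\mu(\varphi))\big\}.$$

Just before this spike, $B$ has phase at most $\mu(t)$, and at most $n-1$ pulses remain. By (R2) and (1),

$$\bar z\ge Y\big(\min\{0,\ z+2h-Ch^2\}\big).$$

For negative arguments, $D\ge D_1\ge-\sigma\ge-\frac34$. Hence (5) gives $\bar z\ge\min\{0,z+h/4\}$. After finitely many rounds $z\ge0$, and then (13) gives $\bar z>0$. This contradiction excludes (∗).

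**Early and late oscillators cannot coexist forever.** Suppose that they do. Let $z_l<0\le z_e$ be the coordinates adjacent to $0$, and put

$$\Delta=z_e-z_l,\qquad r=-z_l/\Delta\in(0,1],\qquad \ell=(1-r)f(z_l)+rf(z_e).$$

Then $\bar r=r-\ell/\bar\Delta$. By Lemma 1,

$$|f(0)-\ell|\le Ch\min(|z_l|,1)\min(z_e,1)\le ChV/\sqrt n .$$

The first inequality uses the bound on $p''$ if both points lie in $[-1,1]$, and the bounds on $p$ and $p'$ otherwise. The second holds because the smaller of the two factors is at most $\sqrt{V/n}$ and the larger is at most $\sqrt V$.

With (13), we obtain $\ell\ge chV$ for large $N$. Thus $r$ decreases strictly, and the sum of $V/\Delta$ along the orbit is finite. Since $V\ge\frac14\min(\Delta^2,1)$ and $\Delta$ changes by a bounded factor in each round, either $\Delta\to0$ or $\Delta\to\infty$.

If $\Delta\to0$, then $V\to0$. The orbit would converge to the antiphase state, which is a source in $\Sigma$. If $\Delta\to\infty$, then $z_e=(1-r)\Delta\to+\infty$, which gives (∗). Both cases are impossible.

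**The oscillators cannot all remain late.** Suppose that they do. By (11), eventually $-z_*-1\le z_{\max}<0$. Let $\varphi$ be the phase of the foremost oscillator, and put $W=w(1-\cos\varphi)$. Lemma 1 gives

$$\bar W/W=F'(\varphi)\big(1+O(h\min(w,1))\big).$$

As this oscillator remains late, its phase $\psi$ just before the burst of $B$ is less than $\tau$. By (9), the pulses of $A$ act on it with derivative at least $1$. Hence (3) and $g(\sigma)>0$ give

$$\log F'(\varphi)\ge\log(\mu^n)'(\psi)\ge c\,(|\bar z_{\max}|+h).$$

Consequently, there are constants $\eta,C_2>0$ such that $\log(\bar W/W)\ge ch/2$, unless both $w\ge\eta$ and $\bar z_{\max}\ge-C_2h$.

This exception cannot occur. It would produce a state with $w\ge c\eta$ and $z_{\max}\in[-C_2h,0)$. In that range $Y(z)-z=O(h^2)$, and $w$ loses at most a fraction $O(h)$ per round. By the strengthened form of (11), $z_{\max}$ would gain a fixed positive multiple of $h$ in each round. It would become positive within a number of rounds independent of $N$.

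So $W\to\infty$ and $z_{\min}\to-\infty$. This is again (∗).

**Convergence.** All oscillators are therefore early. By (13), $z_{\min}>0$ after one more round. By (12), eventually $z_{\min}\ge z_*/2$.

Now let $\varphi$ be the phase of the hindmost oscillator, and again put $W=w(1-\cos\varphi)$. The pulses of $A$ reach this oscillator at phases at least $2\pi-\tau$, where $\mu'\le1$ by (10). By (3), the burst of $B$ acts on it with derivative at most $1-c/\bar z_{\min}$. Also $\bar z_{\min}\le Cz_{\min}$. The bound on $p'$ in Lemma 1 then gives

$$\frac{\bar W}{W}=F'(\varphi)\Big(1+O\Big(\frac h{z_{\min}}\Big)\Big)\le1-\frac c{z_{\min}} .$$

The orbit does not converge to the one-cluster state, so $z_{\min}$ is bounded along a subsequence. Hence $W\to0$, and the orbit accumulates at a balanced two-cluster configuration with $0<z<\infty$. That configuration converges to $P_+$. Since $P_+$ is a sink in $\Sigma$, its basin in $\Sigma$ is open, and the original orbit converges to $P_+$ as well. ∎
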